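# GENERALIZATION OF MUON WITH FEWER SAMPLES THAN PARAMETERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Muon controls the operator norm of a $d_1\times d_2$ weight matrix, and its progress is measured by the nuclear norm of the gradient. The known uniform bound on the gap between empirical and population gradients improves on the parameter count $d_1d_2$ only for iterates of low rank, which Muon does not enforce. We determine which smoothness assumptions can replace the rank assumption. Let the $j$-th derivative of the loss be bounded by $L_j$ in the operator-norm geometry, where $(L_j)$ is log-convex. If $\sum_j L_j/L_{j+1}=\infty$, as for analytic losses, then every fixed accuracy is attained on the whole operator-norm ball with $O((d_1d_2)^{1-\alpha})$ samples, where $\alpha>0$ does not depend on the dimensions. If the series converges, order $d_1d_2$ samples are necessary, both for uniform convergence and for Muon itself. The threshold is therefore the Denjoy–Carleman condition for quasi-analyticity. For polynomial losses of degree $k$ on $d\times d$ matrices, $O(d^{2-1/\lceil k/2\rceil}\log d)$ samples suffice. For quadratic losses the resulting order $d\log d$ is optimal.

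## 1 INTRODUCTION

Muon (Jordan et al., 2024) updates a weight matrix along the polar factor of its momentum. Each step has a prescribed operator norm, and weight decay confines the whole trajectory to an operator-norm ball (Chen et al., 2025; Pethick et al., 2025). Its convergence is accordingly measured in the dual norm, the nuclear norm.

When training examples are reused, a small empirical gradient need not imply a small population gradient. Anonymous (2026) bounded their difference by $\widetilde O(\sqrt{r(d_1+d_2)/n})$, uniformly over matrices of rank at most $r$ in an operator-norm ball, where $n$ is the sample size. The gain over counting parameters comes entirely from $r$. However, a random initialization has full rank, and so does the polar factor of a full-rank momentum. In that case the bound requires more examples than parameters. This raises the following question:

*Which smoothness assumptions guarantee that Muon generalizes with fewer samples than parameters, with no restriction on the rank?*

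We give a necessary and sufficient condition, together with quantitative bounds.

- **A dichotomy for uniform convergence.** Derivative bounds $(L_j)$ give uniform convergence of gradients with $o(d_1d_2)$ samples if and only if $\sum_jL_j/L_{j+1}=\infty$. When they do, the saving at each fixed accuracy is a power of the dimension. Otherwise, the rate of Anonymous (2026) is optimal up to logarithms at every rank.
- **The same dichotomy for Muon.** In the divergent case the guarantee covers all iterates in the ball, for any number of epochs. In the convergent case Muon can overfit with $d_1d_2/50$ samples, for any momentum and batch size.
- **Rank-free rates.** We prove a Khintchine-type inequality for multilinear forms on the operator-norm ball. It gives explicit rates for polynomial and analytic losses, including deep networks trained by blockwise Muon. For quadratic losses the rate is optimal up to a constant.

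## 2 RELATED WORK

**Convergence and generalization of Muon.** Convergence rates in nuclear norm, and their dependence on the dimension, are studied by Shen et al. (2026), Hübler et al. (2026) and Zhang & Lin (2026). These results control the population gradient when every step uses fresh examples. For reused data, Huang et al. (2026) give a stability bound that is exponential in the number of steps. Braun et al. (2026) study overfitting of spectral descent in a specific classification model.

**Uniform convergence of gradients.** General bounds for smooth losses scale with the number of parameters (Mei et al., 2018; Lei, 2026) or with its low-rank analogue (Anonymous, 2026). Smaller bounds use the structure of the model, as for generalized linear models (Foster et al., 2018). For function values of feedforward networks, Daniely & Granot (2019) and Vardi et al. (2022) exploit the Taylor series of the activation, and Shamir (2026) uses Frobenius-norm constraints. Our general results assume only bounds on derivatives.

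**Random tensors.** Bandeira et al. (2024) and Aden-Ali (2025) bound random sums of multilinear forms on $\ell_p$ balls. Our proof lifts a form to a matrix acting on a large tensor power. This idea comes from lower bounds for locally decodable codes (Kerenidis & de Wolf, 2004) and from tensor PCA (Wein et al., 2019; Hastings, 2020). We combine it with the matrix Laplace transform method (Tropp, 2012). The recovery of a quasi-analytic function from its Taylor coefficients goes back to Carleman (1926).

**Lower bounds.** Our uniform lower bound adapts the construction with disjoint caps of Feldman (2016). Our lower bound for Muon also records the sample in the iterate, a device used for gradient descent by Livni (2024) and Schliserman et al. (2024).

## 3 PROBLEM FORMULATION

**Notations.** Let $p=d_1d_2$, $q=\min\{d_1,d_2\}$ and $D=\max\{d_1,d_2\}\ge2$. The operator, Frobenius and nuclear norms are $\|\cdot\|_\sigma$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_*$. Let $\mathcal B_R=\{\mathbf W\in\mathbb R^{d_1\times d_2}:\|\mathbf W\|_\sigma\le R\}$, and let $\mathcal B_{R,r}$ consist of its elements of rank at most $r$. For a $k$-linear form $T$ on matrices, define
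$$\|T\|=\sup\{T(\mathbf V_1,\dots,\mathbf V_k):\mathbf V_1,\dots,\mathbf V_k\in\mathcal B_1\}.$$
For $k=1$ this is the nuclear norm. We write $\|T\|_{\mathrm{HS}}$ for the Euclidean norm of the coefficient array of $T$.

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample and let $f(\mathbf W;z)$ be a loss, measurable in $z$. Put $F=\mathbb E_zf(\cdot\,;z)$ and $F_S=\frac1n\sum_if(\cdot\,;z_i)$, with $\nabla F=\mathbb E_z\nabla f(\cdot\,;z)$. The generalization gap is
$$\operatorname{gap}(\mathbf W)=\|\nabla F_S(\mathbf W)-\nabla F(\mathbf W)\|_*.$$

Muon has a stepsize $\eta>0$, a momentum parameter $\beta\in[0,1)$ and a weight decay $\lambda\in[0,1/\eta]$. Let $\mathbf G_t$ be the average gradient at $\mathbf W_t$ over $B$ examples drawn uniformly with replacement from $S$, or over all of $S$ in the full-batch case. The iteration is
$$\mathbf M_0=\mathbf G_0,\qquad \mathbf M_t=\beta\mathbf M_{t-1}+(1-\beta)\mathbf G_t,\qquad \mathbf W_{t+1}=(1-\eta\lambda)\mathbf W_t-\eta\operatorname{polar}(\mathbf M_t),$$
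where $\operatorname{polar}$ sets the nonzero singular values to one.

**Assumption 1** (Higher-order spectral smoothness). For every $z$, the function $f(\cdot\,;z)$ is infinitely differentiable near $\mathcal B_R$, and $\|\nabla^jf(\mathbf W;z)\|\le L_j$ for all $\mathbf W\in\mathcal B_R$ and $j\ge1$.

**Assumption 2** (Log-convexity). The $L_j$ are positive and $L_{j+1}/L_j$ is nondecreasing.

Here $L_1$ bounds the nuclear norm of the gradient, and $L_2$ is the usual smoothness constant in analyses of Muon. The sequence $(L_j)$ and the radius $R$ stay fixed as the dimensions grow. By translation, the ball can be centered at any initialization independent of $S$.

## 4 MAIN RESULTS

Section 4.1 treats uniform convergence, Section 4.2 treats the iterates of Muon, and Section 4.3 gives rates for analytic losses and deep networks. The proofs are in Sections A, B and C, respectively.

### 4.1 Uniform Convergence of Gradients

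For $k\ge1$, define
$$\Gamma_k=h^2\,q\,D^{1-1/h}\log D,\qquad h=\lceil k/2\rceil .$$
All our upper bounds rest on the following inequality.

**Theorem 1** (Random sums of multilinear forms). *Let $T_1,\dots,T_n$ be $k$-linear forms on $\mathbb R^{d_1\times d_2}$, and let $\xi_1,\dots,\xi_n$ be independent uniform signs. Then*
$$\mathbb E\Big\|\sum_{i=1}^n\xi_iT_i\Big\|\le9\sqrt{\Gamma_k}\,\Big(\sum_{i=1}^n\|T_i\|^2\Big)^{1/2}.$$

**Remark 1** (Comparison). For $q=1$ this bounds the Euclidean injective norm of a random tensor. Up to logarithms and constants depending on $k$, Bandeira et al. (2024) and Aden-Ali (2025) obtain the factor $D^{1/2-1/(2k)}$ in that case. Theorem 1 gives $D^{1/2-1/k}$ for even $k$, and $D^{1/2-1/(k+1)}$ for odd $k$.

Applying Theorem 1 to each Taylor coefficient of the loss gives a bound that does not involve the rank.

**Theorem 2** (Rank-free generalization gap). *Let Assumption 1 hold, let $k\ge1$ and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\mathbf W\in\mathcal B_R$ satisfies*
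$$\operatorname{gap}(\mathbf W)\le\sum_{j=1}^k\frac{L_j\|\mathbf W\|_\sigma^{j-1}}{(j-1)!}\cdot\frac{18\sqrt{\Gamma_j}+\sqrt{2\log(k/\delta)}}{\sqrt n}+\frac{2L_{k+1}\|\mathbf W\|_\sigma^k}{k!}.$$

For polynomial losses of degree $k$ we may take $L_{k+1}=0$. For quadratic losses, convex or not, the rate is then $\sqrt{q\log D/n}$. This cannot be improved, even by the logarithm.

**Theorem 3** (Optimality for quadratic losses). *There is a universal $c>0$ such that, for all $d_1,d_2$ and $n$, some distribution and some convex quadratic loss with $R=L_1=L_2=1$ satisfy*
$$\mathbb E\sup_{\mathcal B_1}\operatorname{gap}\ge c\min\Big\{1,\sqrt{q\log D/n}\Big\}.$$

The remainder in Theorem 2 need not tend to zero as $k$ grows, even for analytic losses. Our main theorem identifies exactly when a saving over the parameter count is possible.

**Theorem 4** (Dichotomy). *Fix $R>0$ and a sequence $(L_j)$ satisfying Assumption 2.*

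*(a) Suppose $\sum_jL_j/L_{j+1}=\infty$. For every $\epsilon>0$ there are $C,\alpha>0$, depending only on $(L_j)$, $R$ and $\epsilon$, with the following property. For all dimensions, all distributions and all losses satisfying Assumption 1, we have $\sup_{\mathcal B_R}\operatorname{gap}\le\epsilon$ with probability at least $1-\delta$ whenever*
$$n\ge C\big(p^{1-\alpha}+\log(1/\delta)\big).\tag{4.1}$$

*(b) Suppose $\sum_jL_j/L_{j+1}<\infty$. There is $c>0$, depending only on $(L_j)$ and $R$, with the following property. For all dimensions and all $r\le q$ with $rD\ge48$, there are a distribution and a nonnegative convex loss satisfying Assumption 1 such that, for every $n$,*
$$\mathbb E\sup_{\mathcal B_{R,r}}\operatorname{gap}\ge c\min\Big\{1,\sqrt{rD/n}\Big\}.$$

**Remark 2** (Comparison). In case (a), any sample size $n=p^{1-o(1)}$ makes the uniform gap tend to zero in probability. In case (b), the worst-case gap stays bounded away from zero whenever $n=O(p)$. The ratios $L_{j+1}/L_j=j\log(j+1)$ fall in case (a), whereas $j\log^2(j+1)$ fall in case (b). Bounds on finitely many derivatives also fall in case (b), since the sequence can be continued arbitrarily fast. In particular, the rank in Anonymous (2026, Theorem 1) cannot be removed under the assumptions made there.

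**Remark 3** (Euclidean parameters). For $q=1$, all three matrix norms are the Euclidean norm, so Theorem 4 includes the classical vector setting. Integration along a segment shows that an empirical risk minimizer over $\mathcal B_R$ has population risk within $2R\sup_{\mathcal B_R}\operatorname{gap}$ of the minimum. Hence the linear dependence on the dimension that Feldman (2016) proved for smooth losses fails in every quasi-analytic class.

### 4.2 Generalization Analysis of Muon

We first apply the upper bound to the iterates.

**Corollary 5** (Generalization of Muon). *Let Assumption 2 hold with $\sum_jL_j/L_{j+1}=\infty$, and let $\epsilon>0$.*

1. *Let Assumption 1 hold with $R\ge\|\mathbf W_0\|_\sigma+\min\{T\eta,1/\lambda\}$. Under (4.1), with probability at least $1-\delta$, we have $\operatorname{gap}(\mathbf W_t)\le\epsilon$ for all $t\le T$, for any momentum and batch size. If $\lambda>0$, we may take $T=\infty$.*
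2. *Let Assumption 1 hold for every $R$, and suppose that $f\ge0$ and $f(\mathbf 0;z)\le\Delta$ for some $\Delta>0$. Run full-batch Muon from $\mathbf 0$ with $\lambda=0$, $\eta=(1-\beta)\epsilon/(2L_2)$ and $T=\lceil\Delta/(\eta\epsilon)\rceil$. Under (4.1) for $R=\Delta/\epsilon+\epsilon/(2L_2)$, with probability at least $1-\delta$,*
$$\frac1T\sum_{t=0}^{T-1}\|\nabla F(\mathbf W_t)\|_*\le3\epsilon .$$

A uniform lower bound leaves open whether Muon ever visits a point with a large gap. The next theorem shows that it can reach such points and remain among them.

**Theorem 6** (Overfitting of Muon). *Let Assumption 2 hold with $\sum_jL_j/L_{j+1}<\infty$. There is $c>0$, depending only on $(L_j)$, with the following property. Fix $1\le n\le p/50$, $\eta\le1/100$, $\beta\in[0,1)$, a batch size $B$, and $\delta,\zeta\in(0,1)$. Let $s=\lceil(n/B)\log(n/\delta)\rceil$, or $s=1$ in the full-batch case.*

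*Then there are a distribution and a loss satisfying Assumption 1 with $R=1$ such that, with probability at least $1-\delta$, Muon with $\mathbf W_0=\mathbf 0$ and $\lambda=0$ never leaves $\mathcal B_1$ and satisfies*
$$\|\nabla F_S(\mathbf W_t)\|_*\le\zeta\quad\text{and}\quad\|\nabla F(\mathbf W_t)\|_*\ge c\qquad\text{for all }t\ge s+1/\eta .$$

**Remark 4.** Consider runs that stay in $\mathcal B_1$. Theorems 4(a) and 6 show that derivative bounds guarantee a vanishing gap along the trajectory with $o(p)$ samples if and only if $\sum_jL_j/L_{j+1}=\infty$. Theorem 6 is a worst-case statement. Its loss depends on the hyperparameters, and it uses the scale invariance of the exact polar factor.

### 4.3 Analytic Losses and Deep Networks

For analytic losses we can describe how the exponent depends on the accuracy.

**Theorem 7** (Analytic losses). *Let Assumption 1 hold with $L_j=\Lambda^jj!$ for some $\Lambda>0$. There are $C,c>0$, depending only on $\Lambda$ and $R$, such that for every $\epsilon\in(0,1)$ we have $\sup_{\mathcal B_R}\operatorname{gap}\le\epsilon$ with probability at least $1-\delta$ whenever*
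$$n\ge C\epsilon^{-C}\Big(q\,D^{1-c/\log(2/\epsilon)}\log D+\log(1/\delta)\Big).\tag{4.2}$$

**Deep networks.** Let $\phi$ and $\ell$ be real analytic on $\mathbb R$, with $\phi(0)=0$. For example, $\phi$ may be tanh, GELU or SiLU, and $\ell$ may be the logistic loss. An example $z$ supplies an input $\mathbf H_0$ and a readout $\mathbf V$ in $\mathbb R^{d\times d'}$, both of Frobenius norm at most one. It also supplies linear maps $\mathcal A_1,\dots,\mathcal A_b$ on $\mathbb R^{d\times d'}$ that do not increase the Frobenius norm. These can represent masks, position-dependent rotations or mixing over a graph. For weights $\mathbf W^{(1)},\dots,\mathbf W^{(b)}\in\mathbb R^{d\times d}$ with $d\ge2$, set
$$\mathbf H_l=\mathcal A_l\,\phi(\mathbf W^{(l)}\mathbf H_{l-1}),\qquad f=\ell(\langle\mathbf V,\mathbf H_b\rangle),$$
where $\phi$ acts entrywise.

**Corollary 8** (Deep networks). *There are $C,c>0$, depending only on $b,R,\phi,\ell$, such that (4.2) with $q=D=d$ implies, with probability at least $1-\delta$,*
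$$\sum_{l=1}^b\|\nabla_{\mathbf W^{(l)}}F_S-\nabla_{\mathbf W^{(l)}}F\|_*\le\epsilon\qquad\text{whenever }\max_l\|\mathbf W^{(l)}\|_\sigma\le R .$$

This covers all iterates of blockwise Muon with weight decay, once $R\ge\max_l\|\mathbf W_0^{(l)}\|_\sigma+1/\lambda$. Every layer may have full rank, and the bound does not depend on $d'$.

## 5 CONCLUSION AND FUTURE WORK

We showed that quasi-analyticity is the exact smoothness condition under which gradients converge uniformly, and Muon generalizes in the worst case, with fewer samples than parameters. We also determined the optimal rate for quadratic losses.

We have not determined the optimal exponent for degree $k\ge3$. For $d\times d$ matrices and a fixed small accuracy, the sample complexity lies between $d\log d$ and $d^{2-1/\lceil k/2\rceil}\log d$, up to constants. Correspondingly, our exponent $\alpha$ tends to zero with $\epsilon$. Any improvement of Theorem 1 would transfer to every quasi-analytic class through Eq. (A.4). Corollary 8 does not cover ReLU activations or inputs whose norm grows with the width.

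## A Proof of Uniform Convergence of Gradients

By transposition, we assume throughout that the matrices have size $D\times q$.

### A.1 Useful Lemmas

**Lemma 9** (Matrix Laplace transform). *Let $A_1,\dots,A_n$ be symmetric operators on a Euclidean space of dimension $M$, and let $\tau>0$. Then*
$$\mathbb E\,\lambda_{\max}\Big(\sum_i\xi_iA_i-\frac\tau2\sum_iA_i^2\Big)\le\frac{\log M}{\tau}.$$

*Proof.* For a fixed symmetric $Y$ and a random symmetric $X$, Corollary 3.3 of Tropp (2012) states that
$$\mathbb E\operatorname{tr}e^{Y+X}\le\operatorname{tr}\exp(Y+\log\mathbb Ee^X).$$
Moreover, $\log\mathbb Ee^{\tau\xi_iA_i}=\log\cosh(\tau A_i)\preceq\tau^2A_i^2/2$, and the trace exponential is monotone. Integrating one sign at a time gives
$$\mathbb E\operatorname{tr}\exp\Big(\tau\sum_i\xi_iA_i-\frac{\tau^2}2\sum_iA_i^2\Big)\le M.$$
Jensen's inequality completes the proof. □

**Lemma 10** (Coefficients of a bounded form). *Every $j$-linear form with $j\ge1$ satisfies $\|T\|_{\mathrm{HS}}^2\le D^{j-1}\|T\|^2$.*

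*Proof.* Let $\mathbf U_1,\dots,\mathbf U_{j-1}$ be independent uniform $D\times q$ matrices with orthonormal columns. Their entries are centered and uncorrelated, with variance $1/D$. Hence
$$D^{-(j-1)}\|T\|_{\mathrm{HS}}^2=\mathbb E\|T(\mathbf U_1,\dots,\mathbf U_{j-1},\cdot)\|_{\mathrm F}^2\le\mathbb E\|T(\mathbf U_1,\dots,\mathbf U_{j-1},\cdot)\|_*^2\le\|T\|^2.\qquad\square$$

**Lemma 11** (Hörmander, 1990, Theorems 1.3.8 and 1.3.5).

*(i) (Denjoy–Carleman.) Let Assumption 2 hold with $\sum_jL_j/L_{j+1}=\infty$. If $g\in C^\infty[0,1]$ satisfies $|g^{(j)}|\le L_{j+1}$ and $g^{(j)}(0)=0$ for all $j\ge0$, then $g=0$.*

*(ii) Let $a_0\ge a_1\ge\dots>0$ have finite sum $a$. There is a smooth probability density $u$ on $\mathbb R$, supported in $[0,a]$, with $|u^{(j)}|\le2^j/(a_0\cdots a_j)$ for all $j\ge0$.*

**Lemma 12** (Packing). *For $r\le D$, there are at least $e^{rD/24}$ matrices of size $D\times r$ with orthonormal columns whose pairwise inner products are less than $r/2$.*

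*Proof.* Let $\mathbf G=\mathbf U\mathbf P$ be the polar decomposition of a standard Gaussian $D\times r$ matrix. By rotation invariance, $\mathbf U$ is uniform and independent of $\mathbf P$, and $\mathbb E\mathbf P=\gamma\mathbf I$ for some $\gamma$. We have $\mathbb E\operatorname{tr}\mathbf P^2=rD$ and $\mathbb E\operatorname{tr}\mathbf P^4=rD(D+r+1)$. Hölder's inequality gives
$$\gamma r\ge\frac{(\mathbb E\operatorname{tr}\mathbf P^2)^{3/2}}{(\mathbb E\operatorname{tr}\mathbf P^4)^{1/2}}\ge r\sqrt{D/3}.$$
Fix $\mathbf U_0$ with orthonormal columns. By conditional Jensen,
$$\mathbb Ee^{t\gamma\langle\mathbf U,\mathbf U_0\rangle}\le\mathbb Ee^{t\langle\mathbf G,\mathbf U_0\rangle}=e^{t^2r/2}.$$
Taking $t=\gamma/2$ yields $\mathbb P(\langle\mathbf U,\mathbf U_0\rangle\ge r/2)\le e^{-rD/24}$. For a maximal family with the required inner products, these events cover all values of $\mathbf U$. A union bound gives the claim. □

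**Lemma 13.** *Let $Y$ be a sum of independent centered variables with values in $[-1,1]$, and let $v=\mathbb EY^2$. Then $\mathbb E|Y|\ge\frac12\min\{v,\sqrt v\}$.*

*Proof.* Assume $v>0$. We have $\mathbb EY^4\le v+3v^2$. Hölder's inequality gives $\mathbb E|Y|\ge v^{3/2}/(\mathbb EY^4)^{1/2}\ge v/\sqrt{1+3v}$. □

### A.2 Proof of Theorem 1

If $k$ is odd, multiply each form by the $(1,1)$ entry of one additional argument. This preserves the norm of every linear combination of the forms, so we may assume $k=2h$. Put $m=\lceil2hqD^{1-1/h}\rceil$.

**Step 1: Lift each form to an operator.** Let $E=\mathbb R^{D\times q}\oplus\mathbb R^{D\times q}\oplus\mathbb R$, with the Euclidean inner product. Let $\pi$ and $\pi'$ be the projections onto its first two summands. For a $2h$-linear form $T$, define an operator $K$ on $E^{\otimes h}$ by
$$\langle x_1\otimes\dots\otimes x_h,\;K(y_1\otimes\dots\otimes y_h)\rangle=(2q)^h\,T(\pi x_1,\dots,\pi x_h,\pi'y_1,\dots,\pi'y_h).$$
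Index the factors of $E^{\otimes hm}$ by $[h]\times[m]$. For $s\in[m]^h$, let $K_s$ act as $K$ on the factors $(1,s_1),\dots,(h,s_h)$ and as the identity on the others. Set
$$\widehat K=m^{-h}\sum_{s\in[m]^h}K_s,\qquad A=\tfrac12(\widehat K+\widehat K^\top).$$

Fix $\mathbf X_1,\dots,\mathbf X_h,\mathbf Y_1,\dots,\mathbf Y_h\in\mathcal B_1$. Their Frobenius norms are at most $\sqrt q$. We can therefore choose real numbers $t_l$ such that
$$\psi_l=\big(\mathbf X_l/\sqrt{2q},\ \mathbf Y_l/\sqrt{2q},\ t_l\big)$$
is a unit vector in $E$. Let $\Psi=\psi_1^{\otimes m}\otimes\dots\otimes\psi_h^{\otimes m}$. Then $\|\Psi\|_2=1$ and
$$\langle\Psi,A\Psi\rangle=T(\mathbf X_1,\dots,\mathbf X_h,\mathbf Y_1,\dots,\mathbf Y_h).\tag{A.1}$$

**Step 2: Bound $\|A\Psi\|_2$.** The operator norm of $A$ may be large, but we only need its action on vectors of the form $\Psi$. Let $\chi=K(\psi_1\otimes\dots\otimes\psi_h)$. For $J\subseteq[h]$, let $\chi_J$ be obtained by contracting the $l$-th index of $\chi$ with $\psi_l$ for every $l\notin J$.

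The vector $K_s\Psi$ has $\chi$ in the positions $(l,s_l)$ and agrees with $\Psi$ in all other positions. Consequently,
$$\langle K_s\Psi,K_{s'}\Psi\rangle=\|\chi_J\|_2^2,\qquad J=\{l:s_l=s_l'\}.$$
Up to zero entries, $\chi_J$ is $(2q)^{|J|/2}$ times the coefficient array of a $|J|$-linear form. This form is obtained from $T$ by fixing all the $\mathbf Y_l$, and the $\mathbf X_l$ with $l\notin J$, so its norm is at most $\|T\|$. Lemma 10 gives
$$\|\chi_J\|_2^2\le(2q)^{|J|}D^{|J|-1}\|T\|^2\quad\text{for }J\ne\emptyset,\qquad|\chi_\emptyset|^2\le\|T\|^2.$$
At most a fraction $m^{-|J|}$ of the pairs $(s,s')$ have agreement set $J$. Since $2qD/m\le D^{1/h}/h$,
$$\|\widehat K\Psi\|_2^2\le\|T\|^2\Big(1+\frac1D\sum_{j=1}^h\binom hj\Big(\frac{2qD}m\Big)^j\Big)\le\|T\|^2\Big(1+\sum_{j=1}^h\frac{D^{j/h-1}}{j!}\Big)\le e\|T\|^2.$$
Exchanging the two groups of arguments gives the same bound for $\widehat K^\top$. Hence
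$$\|A\Psi\|_2^2\le e\|T\|^2.\tag{A.2}$$

**Step 3: Apply matrix concentration.** Let $A_i$ be the operator associated with $T_i$. It does not depend on the matrices $\mathbf X_l,\mathbf Y_l$. By (A.1) and (A.2), for every $\tau>0$,
$$\Big\|\sum_i\xi_iT_i\Big\|\le\lambda_{\max}\Big(\sum_i\xi_iA_i-\frac\tau2\sum_iA_i^2\Big)+\frac{e\tau}2\sum_i\|T_i\|^2.$$
The logarithm of the dimension is $hm\log(2p+1)\le12\Gamma_k$, because $m\le3hqD^{1-1/h}$ and $2p+1\le D^4$. Applying Lemma 9 and optimizing over $\tau$ gives the bound $(24e\,\Gamma_k\sum_i\|T_i\|^2)^{1/2}$. Finally, $24e<81$. □

### A.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Define
$$\Xi_j=\Big\|\frac1n\sum_i\nabla^jf(\mathbf 0;z_i)-\mathbb E_z\nabla^jf(\mathbf 0;z)\Big\|.$$
Symmetrization and Theorem 1 give $\mathbb E\,\Xi_j\le18L_j\sqrt{\Gamma_j/n}$. Replacing one example changes $\Xi_j$ by at most $2L_j/n$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$,
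$$\Xi_j\le L_j\,\frac{18\sqrt{\Gamma_j}+\sqrt{2\log(k/\delta)}}{\sqrt n}\qquad\text{for all }j\le k.\tag{A.3}$$

For $\mathbf W\in\mathcal B_R$ and $\mathbf C\in\mathcal B_1$, put $g_z(t)=\langle\nabla f(t\mathbf W;z),\mathbf C\rangle$ on $[0,1]$. Then
$$g_z^{(j)}(t)=\nabla^{j+1}f(t\mathbf W;z)(\mathbf W,\dots,\mathbf W,\mathbf C).$$
Thus the empirical and population means of $g_z^{(j)}(0)$ differ by at most $\Xi_{j+1}\|\mathbf W\|_\sigma^j$. By Taylor's theorem, $g_z(1)$ is within $L_{k+1}\|\mathbf W\|_\sigma^k/k!$ of $\sum_{j<k}g_z^{(j)}(0)/j!$. Subtract the two means of $g_z(1)$, take the supremum over $\mathbf C$, and use (A.3). □

*Proof of Theorem 3.* Let $J=\lfloor\log_2D\rfloor$ and $q'=\lceil q/4\rceil$. Index $2^J$ of the rows by $v\in\{\pm1\}^J$. Let $\Pi_{j,y}$ project onto the coordinates with $v_j=y$. Draw $z=(a,j,y)$ uniformly from $[q']\times[J]\times\{\pm1\}$, and set
$$f(\mathbf W;z)=\tfrac12\|\Pi_{j,y}\mathbf We_a\|_2^2.$$
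This loss is convex and has $L_1=L_2=1$ on $\mathcal B_1$.

Let $Y_{a,j}$ be the sum of the signs $y$ over the examples with indices $(a,j)$. Let $v^{(a)}_j$ be the sign of $Y_{a,j}$, breaking ties by fair coins. Conditionally on all the magnitudes $|Y_{a,j}|$, the vectors $v^{(a)}$ are independent and uniform.

Define $\mathbf We_a=e_{v^{(a)}}$ if $v^{(a)}$ differs from all earlier vectors, and let every other column be zero. Then $\mathbf W\in\mathcal B_1$. Each column $a\le q'$ is nonzero with conditional probability at least $1-(q'-1)/2^J\ge1/2$.

Let $S'$ be $S$ with all signs reversed. It has the same law as $S$, and
$$\langle\nabla F_S(\mathbf W)-\nabla F_{S'}(\mathbf W),\mathbf W\rangle=\frac1n\sum_{a:\,\mathbf We_a\ne0}\ \sum_j|Y_{a,j}|.$$
The triangle inequality and Lemma 13 with $v=n/(q'J)$ now give
$$2\,\mathbb E\sup_{\mathcal B_1}\operatorname{gap}\ge\frac1{2n}\sum_{a,j}\mathbb E|Y_{a,j}|\ge\frac14\min\Big\{1,\sqrt{q'J/n}\Big\}.\qquad\square$$

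### A.4 Proof of Theorem 4

Replacing $f(\mathbf W;z)$ by $f(R\mathbf W;z)$ replaces $L_j$ by $R^jL_j$ and multiplies the gap by $R$. This affects neither Assumption 2 nor the convergence of the series, so we take $R=1$.

For part (a), we replace the Taylor polynomial by another linear combination of Taylor coefficients.

**Lemma 14** (Linear extrapolation). *Let Assumption 2 hold with $\sum_jL_j/L_{j+1}=\infty$, and let $\omega>0$. There are $k$ and real numbers $c_0,\dots,c_{k-1}$ such that*
$$\Big|g(1)-\sum_{j<k}c_jg^{(j)}(0)\Big|\le\omega$$
*for every $g\in C^\infty[0,1]$ satisfying $|g^{(j)}|\le L_{j+1}$ for all $j\ge0$.*

*Proof.* Let $\mathcal E$ be the space of smooth functions for which the norm $\sup_j\|g^{(j)}\|_\infty/L_{j+1}$ is finite. Let $\mathcal E_k$ be the subspace on which $g^{(j)}(0)=0$ for all $j<k$. Let $\omega_k$ be the norm of the functional $g\mapsto g(1)$ on $\mathcal E_k$.

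Suppose that the nonincreasing sequence $\omega_k$ has a positive limit. Choose $g_k$ in the unit ball of $\mathcal E_k$ with $g_k(1)$ bounded away from zero. By Arzelà–Ascoli and a diagonal argument, a subsequence converges uniformly together with each derivative. The limit lies in the unit ball, has all derivatives zero at $0$, and is nonzero at $1$. This contradicts Lemma 11(i).

We may therefore choose $k$ with $\omega_k\le\omega$. By Hahn–Banach, the functional $g\mapsto g(1)$ on $\mathcal E_k$ has an extension $\Phi$ to $\mathcal E$ of norm at most $\omega$. The functional $g\mapsto g(1)-\Phi(g)$ vanishes on $\mathcal E_k$. Hence it is a linear combination of the $k$ functionals that define $\mathcal E_k$. □

*Proof of part (a).* Apply Lemma 14 to the functions $g_z$ from the proof of Theorem 2. The coefficients do not depend on $z$, $\mathbf W$, $\mathbf C$ or the dimensions. Therefore
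$$\sup_{\mathcal B_1}\operatorname{gap}\le2\omega+\sum_{j<k}|c_j|\,\Xi_{j+1}.\tag{A.4}$$
Take $\omega=\epsilon/4$ and $h=\lceil k/2\rceil$. Since $\log D\le2hD^{1/(2h)}$ and $D\ge\sqrt p$, every $j\le k$ satisfies
$$\Gamma_j\le\Gamma_k\le2h^3p^{1-1/(4h)}.$$
Combining (A.3) and (A.4) proves the claim with $\alpha=1/(4h)$. □

*Proof of part (b).*

**Step 1: Construct a convex function that vanishes on a half-line.** Put $a_i=\min\{a_*,2L_{i+1}/L_{i+2}\}$ for $i\ge0$. Choose $a_*>0$ so small that $\sum_ia_i\le1/40$. The sequence is nonincreasing, and only finitely many terms are truncated. Hence
$$a_0\cdots a_j\ge c'\,2^{j+1}L_1/L_{j+2}$$
for some $c'>0$ independent of $j$. Lemma 11(ii) gives a density $u$ supported in $[0,1/40]$ with $|u^{(j)}|\le C'L_{j+2}$ for all $j\ge0$.

Let $\nu$ vanish on $(-\infty,7/8]$ and satisfy $\nu''(t)=c_0u(t-7/8)$. Then $\nu$ is nonnegative and convex. For a sufficiently small $c_0>0$ depending only on $(L_j)$,
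$$|\nu^{(j)}|\le L_j/2\quad\text{for all }j\ge1,\qquad\nu'(t)=c_0\quad\text{for }t\ge0.9.$$

**Step 2: Define the loss.** Let $N=\lfloor rD/24\rfloor\ge2$. By Lemma 12, we can assign to each $A\subseteq[N]$ a matrix $\mathbf U_A$ with $r$ orthonormal columns, so that pairwise inner products are less than $r/2$. Pad these matrices with zero columns to size $D\times q$. Let $z$ be uniform on $[N]$, and define
$$f_0(\mathbf W;z)=\sum_{A\subseteq[N]:\,z\notin A}\nu\big(\langle\mathbf W,\mathbf U_A\rangle/r\big).\tag{A.5}$$
For $\mathbf W\in\mathcal B_1$ and $A\ne A'$,
$$\langle\mathbf W,\mathbf U_A+\mathbf U_{A'}\rangle\le\sqrt r\,\|\mathbf U_A+\mathbf U_{A'}\|_{\mathrm F}<\sqrt3\,r<\tfrac74r.$$
So at each point of $\mathcal B_1$, at most one term of (A.5) has a nonzero derivative of any order. As $\|\mathbf U_A\|_*=r$, we obtain $\|\nabla^jf_0\|\le L_j/2$ on $\mathcal B_1$.

**Step 3: Compute the gap.** We have $\mathbf U_A\in\mathcal B_{1,r}$ and $\nabla f_0(\mathbf U_A;z)=c_0\mathbf 1\{z\notin A\}\mathbf U_A/r$. Thus $\max_A\operatorname{gap}(\mathbf U_A)$ is $c_0$ times the total variation distance between the empirical and uniform distributions on $[N]$.

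The expectation of this distance is $\frac N{2n}\mathbb E|X-n/N|$, where $X$ is binomial with parameters $n$ and $1/N$. Since $\operatorname{Var}X\ge n/(2N)$, Lemma 13 bounds it below by $\frac18\min\{1,\sqrt{N/n}\}$. Finally, $N\ge rD/48$. □

## B Proof of Generalization Analysis of Muon

### B.1 Proof of Corollary 5

The recursion $\|\mathbf W_{t+1}\|_\sigma\le(1-\eta\lambda)\|\mathbf W_t\|_\sigma+\eta$ gives
$$\|\mathbf W_t\|_\sigma\le\|\mathbf W_0\|_\sigma+\min\{t\eta,1/\lambda\}.$$
Part 1 follows from Theorem 4(a).

For part 2 we use the standard descent argument (Shen et al., 2026). Let $e_t=\|\nabla F_S(\mathbf W_t)-\mathbf M_t\|_*$. Then $e_0=0$ and $e_t\le\beta(e_{t-1}+L_2\eta)$, so $e_t\le\beta L_2\eta/(1-\beta)$. Smoothness and the identity $\langle\mathbf M_t,\operatorname{polar}(\mathbf M_t)\rangle=\|\mathbf M_t\|_*$ give
$$F_S(\mathbf W_{t+1})\le F_S(\mathbf W_t)-\eta\|\nabla F_S(\mathbf W_t)\|_*+2\eta e_t+L_2\eta^2/2.$$
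Summing over $t$ yields
$$\frac1T\sum_{t<T}\|\nabla F_S(\mathbf W_t)\|_*\le\frac\Delta{T\eta}+\frac{2L_2\eta}{1-\beta}\le2\epsilon.$$
Since $T\eta\le R$, part 1 completes the proof. □

### B.2 Proof of Theorem 6

Take the distribution and the loss $f_0$ from (A.5) with $r=q$. Then $N=\lfloor p/24\rfloor\ge2n$. We add a very small polynomial that makes Muon record its batches and then move toward $\mathbf U_A$, where $A$ is the set of recorded examples.

**Step 1: Plan the trajectories.** A batch is a multiset of $B$ elements of $[N]$, where $B=n$ in the full-batch case. A history is a sequence $w=(b_0,\dots,b_{t-1})$ of $0\le t\le s$ batches.

For $0\le t<s$ and $z\in[N]$, draw $u_{t,z}\in\mathbb R^D$ independently and uniformly from the open ball of radius $1/(4s)$ around $e_1$. Let $\bar u_t(b)$ be the average of $u_{t,z}$ over $z\in b$, and let $\hat u_t(b)$ be its normalization. Then $\|\hat u_t(b)-e_1\|_2\le1/(2s)$. For a history of length $t$, define
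$$\mathbf X(w)=-\eta\sum_{i<t}(-1)^i\,\hat u_i(b_i)e_1^\top.$$
The alternating signs give $\|\mathbf X(w)\|_\sigma\le3\eta/2\le0.015$.

For a history of length $s$, let $A=A(w)$ be the set of examples that occur in it. With $I=\lceil0.95/\eta\rceil\le1/\eta$, define
$$\mathbf X(w,i)=\mathbf X(w)+i\eta\,\mathbf U_A,\qquad0\le i\le I+1.$$
We identify $\mathbf X(w,0)$ with $\mathbf X(w)$. All these points lie in $\mathcal B_1$. They also satisfy
$$\frac{\langle\mathbf X(w,i),\mathbf U_{A'}\rangle}q<\frac78\quad\text{for }A'\ne A,\qquad\frac{\langle\mathbf X(w,i),\mathbf U_A\rangle}q\ge0.9\quad\text{for }i\in\{I,I+1\}.\tag{B.1}$$

**Step 2: Make the planned points distinct.** Let $w\ne w'$. The difference $\mathbf X(w)-\mathbf X(w')$ is a real analytic function of the vectors $u_{t,z}$. It is a sum over $t$ of terms that depend on disjoint groups of variables.

For some $t$, the corresponding term is a nonzero multiple of either $(\hat u_t(b)-\hat u_t(b'))e_1^\top$ with $b\ne b'$, or $\hat u_t(b)e_1^\top$. In the first case, choose $z$ with different multiplicities in $b$ and $b'$. In the second, choose $z\in b$. Starting with all vectors equal to $e_1$, moving $u_{t,z}$ in the direction $e_2$ changes this term.

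The difference is therefore nonconstant, so it almost surely avoids any fixed finite set of values. Hence we can fix the $u_{t,z}$ so that all planned points are distinct.

**Step 3: Prescribe the gradients.** Arbitrary gradients $\mathbf G_{\mathbf X}$ at finitely many distinct points $\mathbf X$ are attained by the polynomial
$$\mathbf W\mapsto\sum_{\mathbf X}\langle\mathbf G_{\mathbf X},\mathbf W-\mathbf X\rangle\prod_{\mathbf X'\ne\mathbf X}\frac{\|\mathbf W-\mathbf X'\|_{\mathrm F}^2}{\|\mathbf X-\mathbf X'\|_{\mathrm F}^2}.$$
At $\mathbf X(w)$, for $w$ of length $t\ge1$, define the incoming momentum by $\mathbf M^-=(-1)^{t-1}\bar u_{t-1}(b_{t-1})e_1^\top$. At $\mathbf X(w,i)$ with $1\le i<I$, define it by $\mathbf M^-=-(1-\beta)^2\mathbf U_A$. For each $z$, choose a polynomial $P_z$ with
$$\nabla P_z=\begin{cases}
u_{0,z}e_1^\top&\text{at }\mathbf 0,\\
\big((-1)^tu_{t,z}e_1^\top-\beta\mathbf M^-\big)/(1-\beta)&\text{at }\mathbf X(w),\ w\text{ of length }1\le t<s,\\
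\big(-(1-\beta)^2\mathbf U_A-\beta\mathbf M^-\big)/(1-\beta)&\text{at }\mathbf X(w,i),\ 0\le i<I,\\
-\mathbf U_A&\text{at }\mathbf X(w,I),\\
\mathbf U_A&\text{at }\mathbf X(w,I+1).
\end{cases}$$
Set $f(\cdot\,;z)=f_0(\cdot\,;z)+\theta P_z$. The polynomials have only finitely many nonzero derivatives. Thus, for small $\theta>0$, Assumption 1 holds and
$$\theta\|\nabla P_z\|_*\le\min\{\zeta,c_0/4\}\quad\text{on }\mathcal B_1\text{ for every }z.$$
Adding a constant makes the loss nonnegative on $\mathcal B_1$, if desired.

**Step 4: Follow the run.** The probability that some training example is absent from the first $s$ batches is at most $ne^{-sB/n}\le\delta$. In the full-batch case it is zero. Assume that none is absent, so that $A=\{z_1,\dots,z_n\}$.

By (B.1) and the bound on $\|\mathbf X(w)\|_\sigma$, we have $\nabla f_0(\cdot\,;z_i)=0$ at every point planned for this run. Muon therefore sees only the gradients of $\theta P_{z_i}$. The factor $\theta$ does not affect the polar factor. By induction, Muon follows the planned points and reaches $\mathbf X(w,I)$ at time $s+I$.

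From then on, write the momentum as $-\theta\mu\mathbf U_A$. Its update is $\mu\leftarrow\beta\mu+(1-\beta)y$, where $y=1$ at $\mathbf X(w,I)$ and $y=-1$ at $\mathbf X(w,I+1)$. The first update gives
$$\mu=(1-\beta)\big(1+\beta(1-\beta)\big),$$
which satisfies $\mu>0$ and $\beta\mu<1-\beta$.

Whenever $\mu$ and $y$ have opposite signs and $\beta|\mu|<1-\beta$, the next value of $\mu$ has the sign of $y$ and magnitude at most $1-\beta$. Hence Muon alternates between these two points forever.

At both points, $\|\nabla F_S\|_*\le\zeta$, while (B.1) gives
$$\|\nabla F\|_*\ge c_0\big(1-|A|/N\big)-c_0/4\ge c_0/4.\qquad\square$$

## C Proofs for Analytic Losses and Deep Networks

### C.1 Proof of Theorem 7

Rescale so that $R=1$. We construct explicit coefficients for (A.4).

Each function $g=g_z$ satisfies $|g^{(j)}|\le\Lambda^{j+1}(j+1)!$ on $[0,1]$. Its Taylor series therefore extend it holomorphically to the convex domain
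$$\Omega=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<1/(2\Lambda)\}.$$
On this domain, $|g|\le\Lambda\sum_{j\ge0}(j+1)2^{-j}=4\Lambda$.

Let $\varphi$ be a conformal map from the unit disc onto $\Omega$ with $\varphi(0)=0$ and $\varphi(\vartheta)=1$ for some $\vartheta\in(0,1)$. Put $\rho=1+1/(2\Lambda)$, so that $|\varphi|\le\rho$. Write $g\circ\varphi(x)=\sum_la_lx^l$ and $\varphi(x)^j=\sum_lb_{j,l}x^l$. Cauchy's estimates give $|a_l|\le4\Lambda$ and $|b_{j,l}|\le\rho^j$. Since $\varphi(0)=0$,
$$a_l=\sum_{j\le l}b_{j,l}\,g^{(j)}(0)/j!.$$
Truncate the series $g(1)=\sum_la_l\vartheta^l$ after $k$ terms and take real parts. This gives coefficients $c_j$, independent of $g$, with
$$\Big|g(1)-\sum_{j<k}c_jg^{(j)}(0)\Big|\le\frac{4\Lambda\vartheta^k}{1-\vartheta},\qquad|c_j|\le\frac{\rho^j}{j!\,(1-\vartheta)}.$$
By (A.3) and (A.4), with probability at least $1-\delta$,
$$\sup_{\mathcal B_1}\operatorname{gap}\le\frac{8\Lambda\vartheta^k}{1-\vartheta}+C_1^k\sqrt{\frac{\Gamma_k+\log(k/\delta)}n},$$
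where $C_1$ depends only on $\Lambda$. Choose $k=\lceil C_2\log(2/\epsilon)\rceil$, with $C_2$ large enough that the first term is at most $\epsilon/2$. Under (4.2), the second term is also at most $\epsilon/2$. □

### C.2 Proof of Corollary 8

Regard $f$ as a function of a $bd\times bd$ matrix $\mathbf W$ that depends only on its $b$ diagonal blocks. The gradient is then block diagonal, and its nuclear norm is the sum of the nuclear norms of the blocks. It remains to verify the hypothesis of Theorem 7. All constants below depend only on $b,R,\phi,\ell$.

On each compact interval, $|\phi(t)|\le C|t|$. By induction over the layers, there is $\rho$ such that every $\mathbf H_l$ and every $\mathbf W^{(l)}\mathbf H_{l-1}$ has Frobenius norm at most $\rho$ for $\mathbf W\in\mathcal B_R$. Choose $\kappa_0>0$ such that $\phi$ and $\ell$ extend holomorphically, with bounded derivatives, to the complex $\kappa_0$-neighborhood of $[-\rho,\rho]$.

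Perturb $\mathbf W$ by a complex matrix of operator norm at most $\kappa\le1$. A second induction shows that each layer's input and output change by at most $C\kappa$ in Frobenius norm, provided $C\kappa<\kappa_0$. This bound also controls every entry, so all arguments of $\phi$ and $\ell$ stay in the chosen neighborhood. Fix such a $\kappa$. Then $f$ is holomorphic and bounded by a constant $C_0\ge1$ under these perturbations.

For $\mathbf V_1,\dots,\mathbf V_j\in\mathcal B_1$, apply Cauchy's estimate to $f(\mathbf W+\sum_it_i\mathbf V_i;z)$ on the polydisc $|t_i|\le\kappa/j$. This gives
$$\|\nabla^jf(\mathbf W;z)\|\le C_0(j/\kappa)^j\le(eC_0/\kappa)^j\,j!.$$
Theorem 7 applies with $q=D=bd$, and the factors involving $b$ are absorbed into the constants. □
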